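\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\nr}[2]{\|#1\|_{#2,\infty}}

\title{An elementary proof of the convergence rate\\ for a two-layer neural model in a diffusive regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Erny's two-layer model, in which $N$ neurons emit spikes with centered random weights of size $N^{-1/2}$. Erny showed that its semigroup converges at speed $N^{-1/2}$ to that of a diffusion with resets, for test functions in $C^3_b$ and for each fixed time and starting point. We give a short self-contained proof of his estimate. It requires that the spike rates of the two layers satisfy $\sqrt{f_1}\in C^4_b$ and $f_2\in C^3_b$, and that the weights have a finite third moment. The additional hypotheses of the original statement, positivity of $f_1$ and decay of $f_1'$, are not needed. The limit semigroup is never differentiated. Instead, both processes are compared with one auxiliary random walk, whose generator is a bounded operator on $C^3_b$ and whose regularity follows from the chain rule and the Cauchy--Schwarz inequality.
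\end{abstract}

\section{Introduction}

\subsection{Model}

The following model was introduced by Erny \cite{E22}. A first layer of $N$ neurons is described by its mean potential $X^N$, and $Y^N$ is the potential of one neuron in a second layer. Fix leakage rates $\alpha_1,\alpha_2>0$, spike rate functions $f_1,f_2:\R\to\R_+$, and a centered law $\nu$ on $\R$ with variance $\sigma^2$. The pair $Z^N=(X^N,Y^N)$ solves
\begin{equation}\label{ZN}
\begin{aligned}
dX^N_t&=-\alpha_1X^N_t\,dt+\sum_{j=1}^N\int_{\R_+\times\R}\Big(\frac{u}{\sqrt N}-\frac{X^N_{t-}}{N}\Big)\ind{r\le f_1(X^N_{t-})}\,d\pi^{(1),j}(t,r,u),\\
dY^N_t&=-\alpha_2Y^N_t\,dt+\sum_{j=1}^N\int_{\R_+\times\R}\frac{u}{\sqrt N}\,\ind{r\le f_1(X^N_{t-})}\,d\pi^{(1),j}(t,r,u)\\
&\qquad-\int_{\R_+}Y^N_{t-}\ind{r\le f_2(Y^N_{t-})}\,d\pi^{(2)}(t,r).
\end{aligned}
\end{equation}
The driving Poisson measures are independent, with intensities $dt\,dr\,d\nu(u)$ for the $\pi^{(1),j}$ and $dt\,dr$ for $\pi^{(2)}$. The limit $\bar Z=(\bar X,\bar Y)$ solves
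\begin{equation}\label{Zbar}
\begin{aligned}
d\bar X_t&=-\big(\alpha_1+f_1(\bar X_t)\big)\bar X_t\,dt+\sigma\sqrt{f_1(\bar X_t)}\,dW_t,\\
d\bar Y_t&=-\alpha_2\bar Y_t\,dt+\sigma\sqrt{f_1(\bar X_t)}\,dW_t-\int_{\R_+}\bar Y_{t-}\ind{r\le f_2(\bar Y_{t-})}\,d\bar\pi(t,r),
\end{aligned}
\end{equation}
where the Brownian motion $W$ and the Poisson measure $\bar\pi$, of intensity $dt\,dr$, are independent. We write $P^N_tg(z)=\E_z[g(Z^N_t)]$ and $\bar P_tg(z)=\E_z[g(\bar Z_t)]$ for the two semigroups. The main theorem of \cite{E22} bounds $\bar P_tg-P^N_tg$, and our purpose is to prove that bound by simpler means.

\subsection{Biological motivation}

In \cite{E22}, the two layers stand for the areas V1 and V2 of the visual cortex, and the centering of $\nu$ expresses a balance between excitation and inhibition. A neuron that fires returns to potential $0$. This produces the reset of $Y^N$ and, after averaging over the first layer, the jump $-X^N_{t-}/N$. Since $N$ is very large in this setting, one would rather simulate \eqref{Zbar} than \eqref{ZN}. The theorem measures the resulting error.

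\subsection{Mathematical techniques}

The proof in \cite{E22} follows the method of Erny, L\"ocherbach and Loukianova \cite{ELL22}, which was later extended to measure-valued processes in \cite{E24}. A Trotter--Kato formula reduces the problem to a comparison of generators and to bounds on three derivatives of $\bar P_tg$. Most of the work lies in these bounds. In \cite{E22} they rest on Girsanov's theorem for the resets, Kunita's theorem on stochastic flows, moment estimates for the derivatives of the flow, and a Vitali argument for differentiating expectations. Bally, Goreac and Rabiet \cite{BGR18} prove general bounds of this type for jump diffusions, also by differentiating a flow and a likelihood.

We use none of these tools. We replace the limit generator $\bar A$ by the generator $A_\eps$ of a random walk which, besides the resets, jumps at the constant rate $\eps^{-2}$ to one of two points. This operator is bounded on $C^3_b$, so $e^{tA_\eps}g$ is a norm-convergent power series and is automatically smooth. The one estimate that needs an idea is a bound on its derivatives that is uniform in $\eps$. A jump of the walk perturbs the vector of derivatives of a function by a relative amount of order $\eps$, with opposite signs for the two jumps. If this vector is measured in the \emph{Euclidean} norm, the terms of order $\eps$ cancel (Lemma~\ref{stability}). The resets are a bounded perturbation and need no separate study. It\^o's formula then compares both $P^N_tg$ and $\bar P_tg$ with $e^{tA_\eps}g$, and we let $\eps\to0$.

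Several ingredients are classical. Comparing two evolutions through a Taylor expansion goes back to Lindeberg and, in operator form, to Trotter \cite{T59}; the comparison of $A^N$ with $\bar A$ is the first step of \cite{ELL22,E22} as well. Approximation by semigroups with bounded generators is the device of Yosida and Chernoff (see \cite[Chapter~1]{EK}). Using the regularity of a scheme, rather than that of the limit, is familiar in numerical analysis. The closest instance we know is due to Feng, Li and Liu \cite{FLL18}, who bound the $C^k$ norm of a one-step operator by the chain rule. Their jumps have the size of the time step, so no cancellation is needed. Estimating a sum of squares of derivatives is Bernstein's method, and Lemma~\ref{stability} can be read as a discrete form of it. For derivative estimates for degenerate equations and their difference schemes, see Oleinik \cite{O65} and Gy\"ongy and Krylov \cite{GK09}. Finally, we use a change of variable in the spirit of Lamperti's, adapted to the drift instead of the noise.

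\subsection{Notation}

\begin{itemize}
\item Points of $\R^2$ are written $z=(x,y)$, and $|\cdot|$ is the Euclidean norm in any dimension.
\item $C^k_b$ is the Banach space of $C^k$ functions for which $\nr{\varphi}{k}=\sum_{|\beta|\le k}\|\partial_\beta\varphi\|_\infty$ is finite. The domain is $\R^2$, or $\R$ for functions of one variable.
\item For $v\in\R^2$, $D^j\varphi(z)[v]$ is the $j$-th derivative of $s\mapsto\varphi(z+sv)$ at $s=0$.
\item The letter $C$ stands for constants, not always the same, that depend only on $\alpha_1,\alpha_2,f_1,f_2,\nu$. Any further dependence is shown by a subscript.
\end{itemize}

\subsection{Assumptions and main result}

\begin{assumptions}\label{hyp}\leavevmode
\begin{itemize}
\item[(i)] $f_1\ge0$ and $\sqrt{f_1}\in C^4_b$; in particular $f_1\in C^4_b$.
\item[(ii)] $f_2\ge0$ and $f_2\in C^3_b$.
\item[(iii)] $\int u\,d\nu(u)=0$ and $\int|u|^3d\nu(u)<\infty$.
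\end{itemize}
\end{assumptions}

These are the assumptions of \cite{E22} without two conditions imposed there: that $f_1>0$, and that $|f_1'(x)|\le C/(1+x)$ for $x\ge0$. Both systems remain well posed. Indeed, the equation for $\bar X$ is autonomous, with locally Lipschitz coefficients of linear growth. As the rates are bounded, only finitely many Poisson atoms matter in a bounded time interval, and between them $X^N$, $Y^N$ and $\bar Y$ solve linear equations.

\begin{theorem}\label{main}
Under Assumptions~\ref{hyp}, for every $t\ge0$, $N\ge1$, $g\in C^3_b(\R^2)$ and $(x,y)\in\R^2$,
\[
\big|\bar P_tg(x,y)-P^N_tg(x,y)\big|\le C\,t\,e^{Ct}\Big(N^{-1/2}\nr{g}{3}+N^{-1}(1+x^2)\nr{g}{2}\Big).
\]
\end{theorem}

This is the main theorem of \cite{E22}, with the constant $C_t$ there equal to $Cte^{Ct}$.

\section{Proof of Theorem~\ref{main}}

Section~\ref{sec:gen} compares the two generators, Section~\ref{sec:aux} constructs $A_\eps$, and Section~\ref{sec:end} concludes. Two routine facts, a Taylor expansion and Dynkin's formula, are proved in Section~\ref{sec:tech}. Assumptions~\ref{hyp} hold throughout.

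\subsection{Convergence of the infinitesimal generators}\label{sec:gen}

Let $\mathbf e=(1,1)$, and let $U$ have law $\nu$. The resets are described by the operator
\[
R\varphi(x,y)=f_2(y)\big(\varphi(x,0)-\varphi(x,y)\big),
\]
which is bounded on $C^k_b$ for $k\le3$ by Leibniz's rule. The generators of \eqref{ZN} and \eqref{Zbar} are
\begin{align*}
A^N\varphi&=-\alpha_1x\,\partial_1\varphi-\alpha_2y\,\partial_2\varphi+Nf_1(x)\,\E\Big[\varphi\Big(z+\frac{U\mathbf e}{\sqrt N}-\frac{(x,0)}N\Big)-\varphi(z)\Big]+R\varphi,\\
\bar A\varphi&=-\big(\alpha_1+f_1(x)\big)x\,\partial_1\varphi-\alpha_2y\,\partial_2\varphi+\frac{\sigma^2}2f_1(x)\,D^2\varphi[\mathbf e]+R\varphi.
\end{align*}
We take these formulas as definitions; their only link with the processes is Lemma~\ref{dynkin}.

\begin{lemma}\label{generators}
For $\varphi\in C^3_b$ and $z=(x,y)$,
\[
|(A^N-\bar A)\varphi(z)|\le C\big(N^{-1/2}\nr{\varphi}{3}+N^{-1}x^2\nr{\varphi}{2}\big).
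\]
\end{lemma}

\begin{proof}
We have $(A^N-\bar A)\varphi(z)=f_1(x)\Delta$, where $\Delta$ is the quantity bounded in Lemma~\ref{taylor}, taken with $\eps=N^{-1/2}$, $V=U\mathbf e$ and $b=(-x,0)$.
\end{proof}

\subsection{Regularity of an auxiliary semigroup}\label{sec:aux}

\begin{proposition}\label{aux}
For each $\eps\in(0,1]$ there is a bounded linear operator $A_\eps$ on $C^3_b$ such that, for all $\varphi\in C^3_b$, $z\in\R^2$, $t\ge0$ and $k\in\{2,3\}$,
\begin{align}
|(\bar A-A_\eps)\varphi(z)|&\le C\eps\,(1+|z|^2)\nr{\varphi}{3},\label{consistent}\\
\nr{e^{tA_\eps}\varphi}{k}&\le Ce^{Ct}\nr{\varphi}{k}.\label{stable}
\end{align}
The constants do not depend on $\eps$.
\end{proposition}

We first pass to coordinates in which the drift has bounded derivatives. Set
\[
a=\alpha_1+f_1,\qquad\theta(x)=\int_0^x\frac{dw}{a(w)},\qquad S\varphi(x,y)=\varphi(\theta(x),y).
\]
Since $a\in C^4_b$ and $a\ge\alpha_1>0$, the map $\theta$ is a diffeomorphism of $\R$ with $\theta'\in C^4_b$. Its inverse satisfies $(\theta^{-1})'=a\circ\theta^{-1}$, so the derivatives of $\theta^{-1}$ of orders $1$ to $3$ are bounded. Hence $S$ and $S^{-1}$ are bounded on $C^k_b$ for $k\le3$. Clearly $RS=SR$. The chain rule and the identity $a\theta'=1$ give
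\begin{equation}\label{conj}
\bar AS=S(L+R),\qquad L\varphi(z)=b(z)\cdot\nabla\varphi(z)+\tfrac12D^2\varphi(z)[v(z)],
\end{equation}
where the vector fields $v$ and $b$ are defined by
\begin{equation}\label{vb}
v(\theta(x),y)=\sigma\sqrt{f_1(x)}\,\big(\theta'(x),1\big),\qquad
b(\theta(x),y)=\Big(-x+\frac{\sigma^2}2f_1(x)\theta''(x),\,-\alpha_2y\Big).
\end{equation}
The right-hand sides in \eqref{vb} have bounded continuous derivatives of orders $1$ to $3$, and therefore so do $v$ and $b$. Moreover $v$ is bounded.

One step of the auxiliary walk is given by
\[
T_\eps\varphi=\tfrac12\big(\varphi\circ F_\eps+\varphi\circ F_{-\eps}\big),\qquad F_\delta(z)=z+\delta\,v(z)+\delta^2\,b(z).
\]
For $k\in\{2,3\}$, let $J\varphi=(\partial_\beta\varphi)_{|\beta|\le k}$ be the vector of the derivatives of $\varphi$ up to order $k$, and put
\[
|\varphi|_k=\sup_{z\in\R^2}|J\varphi(z)|.
\]
This norm is equivalent to $\nr{\cdot}{k}$.

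\begin{lemma}\label{stability}
For $k\in\{2,3\}$, $\eps\in(0,1]$ and $\varphi\in C^k_b$, we have $|T_\eps\varphi|_k\le(1+C\eps^2)|\varphi|_k$.
\end{lemma}

\begin{proof}
By the chain rule,
\[
J(\varphi\circ F_\delta)(z)=M_\delta(z)\,(J\varphi)(F_\delta(z)),
\]
where the entries of the square matrix $M_\delta(z)$ are universal polynomials in the derivatives of $F_\delta$ at $z$ of orders $1$ to $k$. So $M_\delta(z)$ is a polynomial in $\delta$, of degree at most $2k$, whose coefficients are bounded uniformly in $z$. Also $M_0(z)=I$, because $F_0$ is the identity.

Fix $z$ and a unit vector $\xi$. Then $q(\delta)=|M_\delta(z)^{\top}\xi|^2$ is a polynomial of degree at most $4k$ with $q(0)=1$, and its coefficients are bounded uniformly in $z$ and $\xi$. The odd powers cancel in $q(\eps)+q(-\eps)$, so this sum is at most $2+C\eps^2$. Using the Cauchy--Schwarz inequality twice,
\begin{align*}
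\xi\cdot J(T_\eps\varphi)(z)&=\frac12\sum_{\delta=\pm\eps}\big(M_\delta(z)^{\top}\xi\big)\cdot(J\varphi)(F_\delta(z))\\
&\le\frac{\sqrt{q(\eps)}+\sqrt{q(-\eps)}}2\,|\varphi|_k
\le\Big(\frac{q(\eps)+q(-\eps)}2\Big)^{1/2}|\varphi|_k\le(1+C\eps^2)|\varphi|_k.
\end{align*}
Take the supremum over $\xi$ and $z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{aux}]
Define
\[
A_\eps=S\big(\eps^{-2}(T_\eps-I)+R\big)S^{-1},
\]
which is bounded on $C^2_b$ and on $C^3_b$. By \eqref{conj},
\[
(A_\eps-\bar A)\varphi(x,y)=\big(\eps^{-2}(T_\eps-I)-L\big)(S^{-1}\varphi)(\hat z),\qquad\hat z=(\theta(x),y).
\]
Apply Lemma~\ref{taylor} to $S^{-1}\varphi$ at the point $\hat z$, with the vector $b(\hat z)$ and with $V=\pm v(\hat z)$ according to a fair coin. Since $v$ is bounded and $|b(\hat z)|\le C(1+|z|)$ by \eqref{vb}, we obtain \eqref{consistent}.

For \eqref{stable}, write
\[
e^{tA_\eps}=e^{-t/\eps^2}\,S\,\exp\big(t(\eps^{-2}T_\eps+R)\big)\,S^{-1}.
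\]
By Lemma~\ref{stability}, the operator norm of $\eps^{-2}T_\eps+R$ with respect to $|\cdot|_k$ is at most $\eps^{-2}+C$. The exponential series of $t(\eps^{-2}T_\eps+R)$ therefore has norm at most $e^{t/\eps^2+Ct}$, and the factor $e^{t/\eps^2}$ cancels.
\end{proof}

\begin{remark}
The change of variable is what allows us to drop the decay of $f_1'$. It is useful even under the assumptions of \cite{E22}, because these do not make the higher derivatives of the drift in \eqref{Zbar} bounded. For example, let $f_1=2+\rho^{-1}\sin\rho$ with $\rho(x)=(1+x^2)^{2/3}$. Then $f_1\ge1$ and $f_1^{(j)}(x)=O(|x|^{(j-4)/3})$ at infinity for $1\le j\le4$, so those assumptions hold. Yet $f_1''(x)=-\frac{16}9|x|^{-2/3}(\sin\rho(x)+o(1))$, so $(xf_1(x))''$ is unbounded.
\end{remark}

\subsection{End of the proof of Theorem~\ref{main}}\label{sec:end}

Fix $t$, $N$, $g$ and $z=(x,y)$. For $\eps\in(0,1]$ and $0\le s\le t$, let $g_s=e^{(t-s)A_\eps}g$. As $A_\eps$ is bounded, $s\mapsto g_s$ is a $C^1$ map into $C^3_b$, with $\partial_sg_s=-A_\eps g_s$ and $g_t=g$. By \eqref{stable}, $\nr{g_s}{k}\le Ce^{Ct}\nr{g}{k}$ for $k=2,3$. Lemma~\ref{dynkin}(ii), applied to each of the two processes, gives
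\begin{align*}
\bar P_tg(z)-g_0(z)&=\int_0^t\E_z\big[(\bar A-A_\eps)g_s(\bar Z_s)\big]ds,\\
P^N_tg(z)-g_0(z)&=\int_0^t\E_z\big[(\bar A-A_\eps)g_s(Z^N_s)\big]ds+\int_0^t\E_z\big[(A^N-\bar A)g_s(Z^N_s)\big]ds.
\end{align*}
We subtract these identities. The two integrals that contain $\bar A-A_\eps$ are bounded by \eqref{consistent}, and the last one by Lemma~\ref{generators}. With the second moments from Lemma~\ref{dynkin}(i), this yields
\[
|\bar P_tg(z)-P^N_tg(z)|\le Cte^{Ct}\Big(\eps\,(1+|z|^2+t)\nr{g}{3}+N^{-1/2}\nr{g}{3}+N^{-1}(x^2+t)\nr{g}{2}\Big).
\]
Let $\eps\to0$ and use $x^2+t\le(1+x^2)e^t$. The theorem follows.\qed

\section{Technical lemmas}\label{sec:tech}

The first lemma was used twice above, for the $N$-neuron system and for the auxiliary walk.

\begin{lemma}\label{taylor}
Let $V$ be a centered random vector in $\R^2$ with $\E|V|^3\le K$. For $\eps>0$, $b,z\in\R^2$ and $\varphi\in C^3_b$, the quantity
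\[
\Delta=\eps^{-2}\,\E\big[\varphi(z+\eps V+\eps^2b)-\varphi(z)\big]-b\cdot\nabla\varphi(z)-\tfrac12\E\,D^2\varphi(z)[V]
\]
satisfies $|\Delta|\le C_K\big(\eps\nr{\varphi}{3}+\eps^2|b|^2\nr{\varphi}{2}\big)$.
\end{lemma}

\begin{proof}
Put $z'=z+\eps^2b$. Then $\Delta=\Delta_1+\Delta_2+\Delta_3$, where
\begin{align*}
\Delta_1&=\eps^{-2}\,\E\big[\varphi(z'+\eps V)-\varphi(z')\big]-\tfrac12\E\,D^2\varphi(z')[V],\\
\Delta_2&=\eps^{-2}\big(\varphi(z')-\varphi(z)\big)-b\cdot\nabla\varphi(z),\\
\Delta_3&=\tfrac12\E\big[D^2\varphi(z')[V]-D^2\varphi(z)[V]\big].
\end{align*}
Taylor's formula at $z'$ and $\E V=0$ give $|\Delta_1|\le C_K\eps\nr{\varphi}{3}$. Taylor's formula at $z$ gives $|\Delta_2|\le C\eps^2|b|^2\nr{\varphi}{2}$. If $\eps|b|\le1$, then $|z'-z|\le\eps$, and so $|\Delta_3|\le C_K\eps\nr{\varphi}{3}$. If $\eps|b|>1$, then $|\Delta_3|\le C_K\nr{\varphi}{2}\le C_K\eps^2|b|^2\nr{\varphi}{2}$.
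\end{proof}

The second lemma contains all the stochastic calculus in the proof.

\begin{lemma}\label{dynkin}
Let $(Z,A)$ be either $(Z^N,A^N)$ or $(\bar Z,\bar A)$. Write $Z=(X,Y)$, and let $Z_0=z=(x,y)$ and $t\ge0$.
\begin{itemize}
\item[(i)] $\E_z[X_t^2]\le x^2+Ct$ and $\E_z[Y_t^2]\le y^2+Ct$.
\item[(ii)] If $s\mapsto\varphi_s$ is a $C^1$ map from $[0,t]$ into $C^2_b$, then
\[
\E_z[\varphi_t(Z_t)]-\varphi_0(z)=\int_0^t\E_z\big[(\partial_s+A)\varphi_s(Z_s)\big]ds.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We apply It\^o's formula \cite[Theorem~II.5.1]{IW} and compensate the Poisson measures. This shows that
\[
\mathcal M_\tau=\varphi_\tau(Z_\tau)-\varphi_0(z)-\int_0^\tau(\partial_s+A)\varphi_s(Z_s)\,ds,\qquad0\le\tau\le t,
\]
is a local martingale for $\varphi$ as in (ii). The same holds for $\varphi=x^2$ and $\varphi=y^2$, since $\nu$ has a second moment. We compute
\begin{gather*}
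A^Nx^2=\sigma^2f_1(x)-\big(2\alpha_1+(2-N^{-1})f_1(x)\big)x^2,\qquad
\bar Ax^2=\sigma^2f_1(x)-2\big(\alpha_1+f_1(x)\big)x^2,\\
A^Ny^2=\bar Ay^2=\sigma^2f_1(x)-\big(2\alpha_2+f_2(y)\big)y^2.
\end{gather*}
Each of these is at most $\sigma^2\|f_1\|_\infty$. Stopping $\mathcal M$ along a localizing sequence and using Fatou's lemma gives (i).

In (ii), $\varphi$ is bounded and $|(\partial_s+A)\varphi_s(Z_s)|\le C_{N,\varphi}(1+|Z_s|)$. By (i), $\sup_{\tau\le t}|\mathcal M_\tau|$ is integrable. Hence $\mathcal M$ is a martingale, and $\E_z\mathcal M_t=0$ is the desired identity.
\end{proof}

\end{document}
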